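# Sharp Deviation Exponents in Similarity Scoring: Cliques, Hubs & the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The error rates behind a similarity ROC curve are $U$-statistics built from pairs of images. Conti & Clémençon (2024) studied the consistency of the empirical curve. We determine how far such a guarantee can be strengthened when it must hold for all similarity functions and all image distributions.

For an i.i.d. sample of size $m$ and a kernel in $[0,1]$ with mean $\theta$, the worst-case exponent of a deviation to level $x$ is exactly
$$\min\{\mathrm{kl}(\sqrt x,\sqrt\theta),\ \mathrm{kl}(\sqrt{1-x},\sqrt{1-\theta})\},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. As a consequence, and up to a logarithmic correction to $m$, the constant $1$ in Hoeffding's bound $\exp(-m\varepsilon^2)$ can be raised to an explicit constant, numerically $1.114$, and no further.

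We then prove a uniform bound for the ROC curve, with horizontal and vertical tolerance $\varepsilon$, when $n$ images are split equally among $K$ identities. For small $\varepsilon$ and many images per identity, the optimal constant in $\exp(-cn\varepsilon^2)$ is $32/27$ for every $K\ge3$, and $1$ for $K=2$. Examples with cosine similarity show that no estimator achieves a larger one.

## 1 Introduction

A Face Recognition (FR) system is evaluated by scoring all pairs of images in a test set and plotting the false rejection rate against the false acceptance rate. The pairs are numerous but dependent, since each image appears in many of them. Anyone who certifies a system from this ROC curve needs to know how much evidence the pairs contain.

Conti & Clémençon (2024) give asymptotic answers for a fixed system and fixed image distributions. Their Proposition 1 concerns the strong consistency of the empirical curve, and they remark that a rate $O_{\mathbb P}(n^{-1/2})$ could be added. We ask for the best exponential bound that holds without any knowledge of the system or of the distributions.

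The classical answer is due to Hoeffding (1963). If $U_m$ averages a kernel with values in $[0,1]$ and mean $\theta$ over all pairs of $m$ i.i.d. observations, then for $x\ge\theta$,
$$\mathbb P\{U_m\ge x\}\le e^{-\lfloor m/2\rfloor\,\mathrm{kl}(x,\theta)}\le e^{-2\lfloor m/2\rfloor(x-\theta)^2}.\tag{1}$$
The same bound holds if only $\lfloor m/2\rfloor$ disjoint pairs are scored. We compute what the remaining pairs add in the worst case.

**Related works.** Confidence bounds for similarity scoring are studied by Vogel et al. (2018) and Fogliato et al. (2024). Ai et al. (2026) replace $\lfloor m/2\rfloor$ by $m/2$ in the finite-population version of Hoeffding's inequality, which leaves the exponent unchanged. For a fixed kernel and distribution, the exponent is the value of an entropy minimization problem (Eichelsbacher & Löwe, 1995). To our knowledge, its minimum over kernels and distributions had not been found.

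Two limits of our formula correspond to known extremal results. As $x\to\theta$, it gives the bound of Ahlswede & Katona (1978) on the degree variance of a dense graph. As $\theta\to0$, it gives the bound of Hoeffding & Shrikhande (1955) for the sum of two i.i.d. nonnegative variables. The former, combined with the Bernstein inequality of Maurer (2019), already yields the constant $32/27$ for one sample, one threshold and vanishing deviations. It covers neither fixed deviations nor the false acceptance rate with a fixed number of identities.

Our finite-sample bounds use the conditioning technique known as correlation rounding (Raghavendra & Tan, 2012; Jain et al., 2019).

**Contributions.** We prove *(i)* a sharp lower bound on the relative entropy of two distributions in terms of any test based on two draws. It yields *(ii)* the exact worst-case exponent for bounded $U$-statistics of degree two, and a finite-sample inequality with the best leading constant. A companion inequality for three identities gives *(iii)* the optimal small-deviation constant for the whole ROC curve in balanced designs. Finally, *(iv)* examples with cosine similarity show that this last constant is optimal among all estimators.

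**Organization of the paper.** Section 2 sets up the notation and the two extremal kernels. Section 3 states the results and Section 4 constructs the examples. Proofs are in Appendix A.

## 2 Background and Preliminaries

We write $\mathrm{KL}(Q\|P)$ for relative entropy and
$$\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
Sample spaces are standard Borel.

### 2.1 Similarity Scoring - Multi-Sample Framework

We use the framework of Conti & Clémençon with equal weights and a balanced design. There are $K\ge2$ identities. Identity $k$ supplies $m\ge2$ images $X^{(k)}_1,\dots,X^{(k)}_m$ with law $F_k$, and all $n=Km$ images are independent. For a symmetric real-valued similarity $s$, set
$$\widehat{\mathrm{FRR}}(t)=\frac1{K\binom m2}\sum_k\sum_{i<j}\mathbb I\{s(X_i^{(k)},X_j^{(k)})\le t\},$$
$$\widehat{\mathrm{FAR}}(t)=\frac1{\binom K2m^2}\sum_{k<l}\sum_{i,j}\mathbb I\{s(X_i^{(k)},X_j^{(l)})>t\}.$$
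Their expectations are $\mathrm{FRR}(t)$ and $\mathrm{FAR}(t)$. For $\alpha\in(0,1)$, put $t_\alpha=\inf\{t:\mathrm{FAR}(t)\le\alpha\}$ and $\mathrm{ROC}(\alpha)=\mathrm{FRR}(t_\alpha)$. The empirical rates define $\hat t_\alpha$ and $\widehat{\mathrm{ROC}}$ in the same way.

We call a curve $R$ **$\varepsilon$-accurate** if
$$R(\alpha+\varepsilon)-\varepsilon\le\mathrm{ROC}(\alpha)\le R(\alpha-\varepsilon)+\varepsilon\qquad\text{for all }\alpha\in(0,1),$$
with the convention that $R=1$ on $(-\infty,0]$ and $R=0$ on $[1,\infty)$. Horizontal tolerance is needed because the true curve may jump.

### 2.2 Pairwise Averages - Cliques and Hubs

A *kernel* is a symmetric measurable function $h$ of two arguments with values in $[0,1]$. Write $P^2h=\iint h\,dP\,dP$. For $X_1,\dots,X_m$ i.i.d. with law $P$, let
$$U_m=\binom m2^{-1}\sum_{i<j}h(X_i,X_j),\qquad\theta=P^2h.$$
Each identity contributes one such statistic to $\widehat{\mathrm{FRR}}(t)$.

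Suppose that each image is marked with probability $p$. The **clique** kernel equals $1$ when both images are marked, and has mean $p^2$. The **hub** kernel equals $1$ when at least one is marked, and has mean $1-(1-p)^2$. Moving the mean from $\theta$ to $x$ by changing $p$ costs, in relative entropy per image,
$$J_c(x,\theta)=\mathrm{kl}(\sqrt x,\sqrt\theta)\qquad\text{and}\qquad J_h(x,\theta)=\mathrm{kl}(\sqrt{1-x},\sqrt{1-\theta})$$
respectively. Set $J=\min\{J_c,J_h\}$. Then $J(1-x,1-\theta)=J(x,\theta)$, and $J(\cdot,\theta)$ is nondecreasing on $[\theta,1]$.

## 3 Similarity Scoring Metrics - Worst-Case Uncertainty

### 3.1 One Identity - The Exact Exponent

The first result says that no kernel is cheaper to perturb than the cheaper of the clique and the hub.

**Theorem 1 (Two-draw inequality).** *For all probability measures $P,Q$ and every kernel $h$,*
$$\mathrm{KL}(Q\|P)\ge J(Q^2h,P^2h).$$

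For every pair of means, one of the two kernels of Section 2.2 attains equality. This determines the best exponent in (1), even when the kernel and the distribution vary with the sample size.

**Theorem 2 (Worst-case exponent).** *For $0<\theta<x<1$,*
$$\lim_{m\to\infty}\frac1m\log\sup_{P,h:\ P^2h=\theta}\mathbb P\{U_m\ge x\}=-J(x,\theta).$$

Lower tails follow on replacing $h$ by $1-h$. For the finite-sample version, define
$$\Psi(\lambda)=\sup_{p,q\in[0,1]}\{\lambda|q^2-p^2|-\mathrm{kl}(q,p)\},\qquad c_*=\inf_{p\ne q\in(0,1)}\frac{\mathrm{kl}(q,p)}{(q^2-p^2)^2}.$$
We prove that $1.02<c_*<1.115$. Numerical minimization gives $c_*\approx1.114$, near $(p,q)=(0.63,0.90)$.

**Theorem 3 (Sharp Hoeffding inequality).** *For all $m\ge2$ and $\lambda\ge0$,*
$$m\Psi(\lambda)\le\sup_{P,h}\log\mathbb E\,e^{m\lambda(U_m-\theta)}\le m\Psi(\lambda)+\lambda^2\log m.$$
*For all $P$, $h$ and $\varepsilon>0$,*
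$$\mathbb P\{U_m-\theta\ge\varepsilon\}\le\exp\{-(c_*m-5\log m)\varepsilon^2\}.$$
*The constant $c_*$ cannot be increased, even at the price of a factor $e^{o(m)}$.*

**Remark 1 (Low error rates).** Formula (2) in the appendix shows that
$$\tfrac12\mathrm{kl}(x,\theta)\le J(x,\theta)\le\frac{\mathrm{kl}(x,\theta)}{2\sqrt{\max\{x,1-x\}}}.$$
At an observed error rate of $1\%$, scoring all pairs instead of disjoint pairs therefore improves the worst-case exponent by less than $0.51\%$.

### 3.2 Several Identities - Optimal Bands for the ROC Curve

The false acceptance rate involves several distributions, which can be perturbed differently. With two identities the kernel may ignore one of its arguments, and Hoeffding's constant is then attained. With three identities this freedom no longer helps, to leading order.

**Proposition 1 (Three identities).** *Let $P_k,Q_k$, $k=1,2,3$, be probability measures, and let $h_{kl}$ be measurable functions of two arguments with values in $[0,1]$. For $\lambda\ge0$,*
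$$\lambda\sum_{k<l}(Q_k\otimes Q_l-P_k\otimes P_l)h_{kl}-\sum_k\mathrm{KL}(Q_k\|P_k)\le\frac{81}{128}\lambda^2+\lambda^3.$$

**Theorem 4 (Error rates).** *In the balanced design with $K\ge3$, for all $s,F_1,\dots,F_K$, all $t$ and all $\varepsilon>0$,*
$$\mathbb P\{|\widehat{\mathrm{FAR}}(t)-\mathrm{FAR}(t)|\ge\varepsilon\}\le2\exp\left\{-\frac{n\varepsilon^2}{\frac{27}{32}+4\varepsilon+\frac{12\log m}m}\right\}.$$
*The same bound holds for $\widehat{\mathrm{FRR}}(t)$, including when $K=2$.*

The last result extends this bound to the whole curve and matches it from below. Put $c_2=1$, and $c_K=32/27$ for $K\ge3$.

**Theorem 5 (Optimal ROC bands).** *Consider the balanced design.*

*(a) For every $c<c_K$, there are constants $A,m_0,\varepsilon_0>0$ such that, for all $m\ge m_0$, $0<\varepsilon\le\varepsilon_0$ and all $s,F_1,\dots,F_K$,*
$$\mathbb P\{\widehat{\mathrm{ROC}}\text{ is not }\varepsilon\text{-accurate}\}\le Ae^{-cn\varepsilon^2}.$$
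*The same constants serve for all $K\ge3$.*

*(b) Fix $K$ and $c>c_K$. For every sufficiently small $\varepsilon>0$, there are two models with cosine similarity that have the following property. For all large $m$, every estimator of the ROC curve fails to be $\varepsilon$-accurate with probability at least $e^{-cn\varepsilon^2}$ in one of them.*

## 4 Extremal Examples - Cosine Similarity

We describe each image by its embedding, and let $s$ be the cosine similarity. All vectors denoted by $e$ with distinct subscripts are orthonormal. The images themselves may have continuous laws, since the encoder may be piecewise constant.

**Example 1: degraded images.** An image of identity $k$ is usable with probability $p$, and is then embedded at $e_{k,0}$. Otherwise its embedding is uniform on $e_{k,1},\dots,e_{k,D}$. All scores between different identities are $0$, so
$$\mathrm{ROC}(\alpha)=1-p^2-(1-p)^2/D\qquad\text{for all }\alpha.$$
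As $D\to\infty$, acceptance of a genuine pair becomes the clique kernel. This family, near $p=3/4$, gives the constant $32/27$.

**Example 2: a look-alike.** Let $K=2$. Identity 2 is always embedded at $e_1$. Identity 1 is embedded at $e_1$ with probability $p$, and at $e_2$ otherwise. Then
$$\mathrm{ROC}(\alpha)=1\quad\text{for }\alpha<p,\qquad\mathrm{ROC}(\alpha)=p(1-p)\quad\text{for }\alpha\ge p.$$
Only half of the images carry information about the jump. This family, near $p=1/2$, gives the constant $1$.

## 5 Conclusion

For one sample, cliques and hubs determine the exact worst-case deviation exponent of a pairwise error rate. For the ROC curve in a balanced design, the optimal small-deviation constant rises from $1$ to $32/27$ at the third identity, and further identities do not increase it. Substantially narrower bands must therefore adapt to the system under test, as the bootstrap bands of Conti & Clémençon do.

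We have not treated unbalanced designs, nor found the exponent of the false acceptance rate at a fixed deviation when $K\ge3$. The prefactor $A$ obtained in Theorem 5 is large, and its best value remains open.

## A Technical Details

### A.1 Proof of Theorem 1 - The Two-Draw Inequality

**Step 1: comparing the two costs.** On $(0,1)^2$,
$$\partial_\theta J_c=\frac{\theta-x}{2\theta(1-\theta)}\cdot\frac{1+\sqrt\theta}{\sqrt x+\sqrt\theta},\qquad
\partial_\theta J_h=\frac{\theta-x}{2\theta(1-\theta)}\cdot\frac{1+\sqrt{1-\theta}}{\sqrt{1-x}+\sqrt{1-\theta}}.\tag{2}$$
The common first factor is $\frac12\partial_\theta\mathrm{kl}(x,\theta)$. The second factors lie in $[1,x^{-1/2}]$ and $[1,(1-x)^{-1/2}]$. Integrating from $\theta=x$, where all three functions vanish, proves Remark 1.

If $x\ge3/4$, the second factor is at most $2/\sqrt3$ for $J_c$ and at least $4/3$ for $J_h$. Hence $J=J_c$ whenever $x\ge3/4$.

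**Step 2: a differential inequality.** We claim that at each point of $(0,1)^2$, some $G\in\{J_c,J_h\}$ equals $J$ and satisfies
$$\exp(G-2x\,\partial_xG)\le1+2\theta\,\partial_\theta G.\tag{3}$$
For $G=J_c$, both sides equal $(1-\sqrt x)/(1-\sqrt\theta)$. By Step 1, it remains to check (3) for $J_h$ when $x\le3/4$. Put
$$q=\sqrt{1-x},\qquad p=\sqrt{1-\theta},\qquad r=\frac{q(1-p)}{p(1-q)},\qquad\sigma=\frac{1-q}q.$$
Then $J_h=\log(q/p)-(1-q)\log r$, and
$$2x\,\partial_xJ_h=-\frac{1-q^2}q\log r,\qquad2\theta\,\partial_\theta J_h=\frac{(1+p)(q-p)}{p^2}.$$
The left side of (3) is thus $(q/p)r^\sigma$, and the right side is $(q/p)\{1+\sigma(r-1)\}$. Since $x\le3/4$ means $\sigma\le1$, (3) is Bernoulli's inequality.

**Step 3: adding an isolated point.** Let $u,v\in(0,1)$, and let $(x,\theta)$ belong to $(0,1)^2\cup\{(0,0),(1,1)\}$. We show that
$$J(v^2x,u^2\theta)\le\mathrm{kl}(v,u)+vJ(x,\theta).\tag{4}$$
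At the two corners this follows from $J\le J_c$. Otherwise, put $a=1-v$ and $b=1-u$. For $\tau\in[0,1]$, let $V=v+a\tau$, $W=u+b\tau$ and
$$(x_\tau,\theta_\tau)=\left(\frac{v^2x}{V^2},\frac{u^2\theta}{W^2}\right),\qquad\Gamma_G(\tau)=V\left\{G(x_\tau,\theta_\tau)+\log\frac VW\right\}.$$
The function $\Gamma_J$ is the minimum of two smooth functions, so it is Lipschitz. At an interior point where it is differentiable, choose $G$ by Step 2. The nonnegative function $\Gamma_G-\Gamma_J$ vanishes there, so
$$\Gamma_J'=\Gamma_G'=a\left\{G-2x_\tau\partial_xG+\log\frac VW+1\right\}-b\frac VW(1+2\theta_\tau\partial_\theta G).$$
With $y=(V/W)\exp(G-2x_\tau\partial_xG)$, inequality (3) gives
$$\Gamma_J'\le a(\log y+1)-by\le a\log(a/b).$$
Integrating over $[0,1]$ proves (4).

**Step 4: threshold kernels.** Suppose that the space is finite, that $P$ and $Q$ charge every point, and that $h(y,y')=\mathbb I\{f(y)f(y')>\kappa\}$ for a positive function $f$. We use induction on the number of points, removing one at a time as in the theory of threshold graphs (Chvátal & Hammer, 1977). With one point, both sides of the theorem vanish.

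If $(\min f)(\max f)\le\kappa$, then $h$ vanishes on every pair containing a given minimizer of $f$. Remove that point. Let $u,v$ be the remaining masses under $P,Q$, and let $P',Q'$ be the conditional laws. Then $P^2h=u^2P'^2h$, $Q^2h=v^2Q'^2h$, and
$$\mathrm{KL}(Q\|P)=\mathrm{kl}(v,u)+v\,\mathrm{KL}(Q'\|P').$$
The induction hypothesis and (4) give the result.

Otherwise, $h$ equals $1$ on every pair containing a given maximizer of $f$. The same argument applies to $1-h$, by the symmetry of $J$.

**Step 5: general kernels.** We may assume that $\mathrm{KL}(Q\|P)<\infty$ and, by symmetry, that $x=Q^2h\ge\theta=P^2h$. Let $f=dQ/dP$ and
$$\pi_f=\sup\{P^2[(f\otimes f)\varphi]:0\le\varphi\le1,\ P^2\varphi\le\theta\}\ge x.$$
Both $\pi_f$ and $\mathrm{KL}(Q\|P)=\int f\log f\,dP$ depend only on the law of $f$. We may therefore take $P$ to be uniform on $(0,1)$.

Average $f$ over $N$ equal intervals. Perturb the resulting values slightly so that they are positive, have mean one, and give distinct products for distinct unordered pairs. Call the result $f_N$. For small enough perturbations, $f_N\to f$ in $L^1$, and Jensen's inequality gives $\int f_N\log f_N\le\mathrm{KL}(Q\|P)+o(1)$.

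Some threshold kernel built from $f_N$ has mean $\theta_N\in[\theta,\theta+2/N^2]$. By the Neyman–Pearson lemma, its mean $x_N$ under the density $f_N$ satisfies
$$x_N\ge\pi_{f_N}\ge x-2\|f_N-f\|_1.$$
Step 4 gives $J(x_N,\theta_N)\le\mathrm{KL}(Q\|P)+o(1)$. The lower semicontinuity of $J$ and its monotonicity in $x\ge\theta$ finish the proof. ∎

### A.2 Proofs of Theorems 2 and 3 - From Two Draws to a Sample

Let $\mathbf Q$ be an exchangeable law for $(X_1,\dots,X_m)$ with $L=\mathrm{KL}(\mathbf Q\|P^{\otimes m})<\infty$. Conditionally on $X_1,\dots,X_k$, let $Q_k$ be the law of $X_{k+1}$ and let $R_k$ be the law of $(X_{k+1},X_{k+2})$. Both marginals of $R_k$ equal $Q_k$. Put
$$d_k=\mathrm{KL}(Q_k\|P),\qquad D_k=\mathbb E_{\mathbf Q}d_k,\qquad i_k=\mathrm{KL}(R_k\|Q_k\otimes Q_k).$$
The quantity $\mathrm{KL}(R_k\|P\otimes P)=2d_k+i_k$ has mean $D_k+D_{k+1}$. The chain rule and Pinsker's inequality therefore give
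$$\sum_{k=0}^{m-1}D_k=L,\qquad\mathbb E_{\mathbf Q}i_k=D_{k+1}-D_k\ge0,\qquad|R_kh-Q_k^2h|\le\sqrt{i_k/2}.\tag{5}$$

We also use the standard change-of-measure bound. For fixed laws $P,Q$ with the same finite support, uniformly over events $E$,
$$Q^{\otimes m}(E)\ge\tfrac12\quad\Longrightarrow\quad P^{\otimes m}(E)\ge e^{-m\{\mathrm{KL}(Q\|P)+o(1)\}}.\tag{6}$$
It follows from the law of large numbers for the log-likelihood ratio.

**Proof of Theorem 2.** For the lower bound, take the clique or hub attaining $J(x',\theta)$, where $x'>x$. Under the perturbed law, $U_m\to x'$ in probability. Apply (6) and let $x'\downarrow x$.

For the upper bound, let $\mathbf Q$ be the law conditioned on $\{U_m\ge x\}$, so that $L=-\log\mathbb P\{U_m\ge x\}$. We may assume $L\le mJ(x,\theta)$. All error terms below are then uniform in $P$ and $h$.

Let $\ell=\lfloor\sqrt m\rfloor$. By (5), $D_\ell\le L/(m-\ell)$, and some $k<\ell$ has $\mathbb E_{\mathbf Q}i_k\le D_\ell/\ell$. With positive probability, therefore,
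$$d_k+\sqrt\ell\,i_k\le(1+\ell^{-1/2})\frac L{m-\ell}=\frac Lm+o(1).$$
At most a fraction $2k/m$ of the pairs involve the first $k$ observations. Since $U_m\ge x$ under $\mathbf Q$, exchangeability gives $R_kh\ge x-2k/m$ almost surely. On the displayed event $i_k=o(1)$, so $Q_k^2h\ge x-o(1)$. Theorem 1 yields $L/m+o(1)\ge d_k\ge J(x,\theta)-o(1)$. ∎

**Lemma 1.** *For $\lambda\in\mathbb R$, let $M(\lambda)=\sup_Q\{\lambda(Q^2h-\theta)-\mathrm{KL}(Q\|P)\}$. For $m\ge2$,*
$$mM(\lambda)\le\log\mathbb E\,e^{m\lambda(U_m-\theta)}\le mM(\lambda)+\lambda^2\log m.$$

*Proof.* By the Gibbs variational formula, the middle term is the maximum over $\mathbf Q$ of $m\lambda(\mathbb E_{\mathbf Q}U_m-\theta)-L$. Product laws give the lower bound.

The maximizer is exchangeable, so $\mathbb E_{\mathbf Q}U_m=\mathbb E_{\mathbf Q}R_kh$ for $0\le k\le m-2$. Combining (5) with
$$|\lambda|\sqrt{i_k/2}\le\frac{k+1}2i_k+\frac{\lambda^2}{4(k+1)}$$
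gives
$$\lambda(\mathbb E_{\mathbf Q}U_m-\theta)\le M(\lambda)+D_k+\frac{k+1}2(D_{k+1}-D_k)+\frac{\lambda^2}{4(k+1)}.$$
Average these inequalities with weights $(m-1-k)/\binom m2$. For $0\le k\le m-1$, the coefficient of $D_k$ is
$$\frac{(m-1-k)(1-k)+(m-k)k}{m(m-1)}=\frac1m.$$
The terms in $D_k$ thus sum to $L/m$. The last terms sum to $\frac{\lambda^2}{2(m-1)}\sum_{j=2}^m\frac1j\le\frac{\lambda^2\log m}m$. ∎

**Bounds on $c_*$.** Write $\delta=q-p$ and $\mu=(p+q)/2$. Let $\xi=p+\delta T$, where $T$ has density $2(1-t)$ on $[0,1]$. Taylor's formula and Jensen's inequality give
$$\mathrm{kl}(q,p)=\mathbb E\frac{\delta^2}{2\xi(1-\xi)}\ge\frac{\delta^2}{2B},\qquad B=\mathbb E\,\xi(1-\xi)=\mu(1-\mu)+\frac{(2\mu-1)\delta}6-\frac{\delta^2}{12}.\tag{7}$$
Maximizing $B$ over $\delta$ and putting $y=2\mu$, we get
$$\frac1{c_*}\le\max_{0\le y\le2}\frac{y^2(1+4y-2y^2)}6<0.978.$$
The maximum is at $y=(3+\sqrt{13})/4$. Hence $c_*>1.02$. The point $(p,q)=(0.63,0.9)$ gives $c_*<1.115$.

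**Proof of Theorem 3.** Theorem 1 gives $M(\lambda)\le\Psi(\lambda)$. Cliques and their complements show that $\sup_{P,h}M(\lambda)=\Psi(\lambda)$. Lemma 1 now proves the first assertion.

Since $\Psi(\lambda)\le\lambda^2/(4c_*)$, Markov's inequality with $\lambda=2c_*\varepsilon$ bounds the tail by $\exp\{-(c_*m-4c_*^2\log m)\varepsilon^2\}$. Here $4c_*^2<5$. Finally, $c_*=\inf_{0<\theta<x<1}J(x,\theta)/(x-\theta)^2$, so optimality follows from Theorem 2. ∎

### A.3 Proof of Proposition 1 - Three Identities

**Lemma 2.** *Let $\Phi=\sum_{1\le k<l\le3}\phi_{kl}$, where each $\phi_{kl}$ is either $z_k$ or $z_kz_l$. On $[0,1]^3$,*
$$\mathcal V(z):=\sum_kz_k(1-z_k)(\partial_k\Phi)^2\le\frac{81}{64}.$$

*Proof.* We classify the eight polynomials by their number of products.

*Three products.* With $\bar z=(z_1+z_2+z_3)/3$, we have $\mathcal V=\sum_kz_k(1-z_k)(3\bar z-z_k)^2$. Expanding each summand around $\bar z$ gives
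$$\mathcal V=12\bar z^3(1-\bar z)-\sum_k(z_k-\bar z)^2(1-z_k)(4\bar z-z_k)\le12\bar z^3(1-\bar z)\le\frac{81}{64}.$$

*At most one product.* The polynomial $z_1z_2+z_1+z_2$ is covered by the previous case with $z_3=1$. The others are $2z_1+z_2$, $2z_1+z_2z_3$ and $z_1(1+z_3)+z_2$. Evaluate them at independent Bernoulli variables with means $z_k$. Each becomes a sum of two independent terms, with values in $[0,2]$ and $[0,1]$, so its variance is at most $5/4$. The quantity $\mathcal V$ is the variance of its linear projection, so $\mathcal V\le5/4<81/64$.

*Two products.* After relabelling, $\Phi=a+ac+bc$. With $\sigma=a+b$,
$$\mathcal V=a(1-a)(1+c)^2+b(1-b)c^2+c(1-c)\sigma^2.$$
Suppose that a maximizer has $b,c\in(0,1)$. The equation $\mathcal V_b=0$ reads $c(1-2b)=-2(1-c)\sigma$, which gives $\mathcal V_{bc}=-2\sigma$. At a maximum we also have
$$0\le-\mathcal V_{bb}=2c(2c-1)<2,\qquad0\le-\mathcal V_{cc}\le2\sigma^2.$$
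Thus $\mathcal V_{bb}\mathcal V_{cc}<\mathcal V_{bc}^2$, a contradiction. If $b=1$, then $\mathcal V$ equals the three-product expression at $(a,1,c)$. If $b=0$ or $c\in\{0,1\}$, then $\mathcal V\le5/4$. ∎

**Proof of Proposition 1.** We may assume that the entropies are finite. Let $f_k=dQ_k/dP_k$, viewed as independent random variables under the $P_k$. The left side of the proposition is at most
$$\lambda\sum_{k<l}\mathbb E(f_kf_l-1)_+-\sum_k\mathbb Ef_k\log f_k.$$
This expression is affine in the law of each $f_k$ separately. Every law on $[0,\infty)$ with mean one is a mixture of laws with mean one and at most two atoms. It therefore suffices to treat Bernoulli laws $P_k,Q_k$ with parameters $p_k\le q_k$.

Put $\delta_k=q_k-p_k$, $\mu_k=(p_k+q_k)/2$ and $z_k=\max\{\mu_k,1-\mu_k\}$. Label the identities so that $\delta_1\ge\delta_2\ge\delta_3$. The event $\{f_kf_l>1\}$ is an increasing subset of $\{0,1\}^2$. Hence $\mathbb E(f_kf_l-1)_+$ is one of
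$$0,\qquad\delta_k,\qquad\delta_l,\qquad\delta_k\mu_l+\delta_l\mu_k,\qquad\delta_k(1-\mu_l)+\delta_l(1-\mu_k).$$
For $k<l$, it is thus at most $\max\{\delta_k,\ \delta_kz_l+\delta_lz_k\}$. The sum over pairs is at most $\sum_k\delta_kg_k$, where $g_k=\partial_k\Phi(z)\in[0,2]$ for one of the polynomials of Lemma 2.

For each $k$ we have
$$\lambda\delta_kg_k-\mathrm{kl}(q_k,p_k)\le\frac{\lambda^2}2g_k^2z_k(1-z_k)+\frac{\lambda^3}3.$$
Indeed, if $\delta_k>\lambda$, the left side is negative by Pinsker's inequality. Otherwise, (7) bounds it by $\lambda^2g_k^2B/2$, with $B\le z_k(1-z_k)+\lambda/6$. Summing over $k$ and applying Lemma 2 proves the proposition. ∎

### A.4 Proof of Theorem 4 - Error Rates

Set
$$\psi(\lambda)=\lambda^2\left(\frac{27}{128}+\frac{|\lambda|}3+\frac{3\log m}m\right).$$
We show that the centered version $\Delta$ of either rate satisfies
$$\log\mathbb E\,e^{n\lambda\Delta}\le n\psi(\lambda).\tag{8}$$
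Negative $\lambda$ is handled by complementing the kernels, so let $\lambda\ge0$.

**False rejections.** Proposition 1, with three identical pairs $(P,Q)$ and three identical kernels, gives $M(\lambda)\le27\lambda^2/128+\lambda^3/3$. Lemma 1 and independence across identities give (8).

**False acceptances, $K=3$.** The triples $Y_i=(X_i^{(1)},X_i^{(2)},X_i^{(3)})$ are i.i.d. Let $U_m$ be their $U$-statistic with kernel
$$h(Y,Y')=\frac16\sum_{k\ne l}\mathbb I\{s(Y^{(k)},Y'^{(l)})>t\}.$$
For a law $Q$ on triples, $Q^2h$ depends only on the marginals $Q_k$, and
$$\mathrm{KL}(Q\|F_1\otimes F_2\otimes F_3)\ge\sum_k\mathrm{KL}(Q_k\|F_k).$$
Proposition 1 gives $M(3\lambda)\le81\lambda^2/128+\lambda^3$. Lemma 1 then gives $\log\mathbb E\,e^{3m\lambda(U_m-\theta)}\le3m\psi(\lambda)$. Averaging $U_m$ over separate permutations of each identity's images produces $\widehat{\mathrm{FAR}}(t)$. Jensen's inequality proves (8).

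**False acceptances, $K>3$.** Here $\Delta$ is the average of the corresponding quantities $\Delta_T$ over all triples $T$ of identities. We use the inequality of Finner (1992): if each of several independent variables enters exactly $d$ of the nonnegative functions $g_T$, then
$$\mathbb E\prod_Tg_T\le\prod_T(\mathbb Eg_T^d)^{1/d}.$$
Take the samples of the $K$ identities as the variables, $d=\binom{K-1}2$, and $g_T=\exp\{n\lambda\Delta_T/\binom K3\}$. Then $g_T^d=e^{3m\lambda\Delta_T}$ and $\binom K3/d=K/3$, so (8) follows.

Finally, put $v=27/32+4\varepsilon+12(\log m)/m$ and $\lambda=2\varepsilon/v$. Since $\lambda\le3\varepsilon$, we have $\psi(\lambda)\le v\lambda^2/4$. Markov's inequality bounds each tail by $e^{-n\varepsilon^2/v}$. ∎

### A.5 Proof of Theorem 5 - Uniformity and Optimality

**Part (a).** Suppose that both empirical rates are uniformly within $\varepsilon$ of their means. Then $\hat t_{\alpha+\varepsilon}\le t_\alpha\le\hat t_{\alpha-\varepsilon}$ wherever these are defined, so $\widehat{\mathrm{ROC}}$ is $\varepsilon$-accurate. It thus suffices to bound $\sup_t|\widehat F(t)-F(t)|$, where $F$ is either $\mathrm{FRR}$ or $1-\mathrm{FAR}$.

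Fix $\eta\in(0,1)$, let $\varepsilon\le\eta/12$, and put $\gamma=\eta^2/(48e^8)$. Choose at most $1/\gamma$ points that cut $\mathbb R$ into open intervals of $F$-mass at most $\gamma$. For one such interval $I=(a,b)$, of mass $\gamma_I>0$, let
$$O=\sup_{t\in I}|(\widehat F-F)(t)-(\widehat F-F)(a)|.$$
Intervals of mass zero contribute no oscillation.

We bound $O$ by Hoeffding's averaging over disjoint pairs. There are $K\lfloor m/2\rfloor$ disjoint pairs within identities, and $m\lfloor K/2\rfloor$ disjoint pairs across identities. In either case, call this number $N$, so that $N\ge n/3$. Randomly permuting the identities, and the images within each identity, gives a random matching $\mathcal M$ that contains every relevant pair with the same probability. Therefore $O\le\mathbb E_{\mathcal M}O_{\mathcal M}$, where $O_{\mathcal M}$ is the corresponding centered oscillation for the $N$ independent scores in $\mathcal M$.

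Fix $\mathcal M$. Let $S$ count its scores in $I$, and write $\mathbb ES=N\gamma_{\mathcal M}$. Symmetrization and Lévy's maximal inequality give, for $z\ge0$,
$$\mathbb E\,e^{NzO_{\mathcal M}}\le4\,\mathbb E\,e^{2z^2S}\le4\exp\{N\gamma_{\mathcal M}(e^{2z^2}-1)\}.$$
The weights $\omega_{\mathcal M}=(1+\gamma_{\mathcal M}/\gamma_I)/2$ have mean one. They satisfy $\omega_{\mathcal M}\ge1/2$ and $\gamma_{\mathcal M}/\omega_{\mathcal M}^2\le\gamma$. By Jensen's inequality and $e^y-1\le ye^y$,
$$\mathbb E\,e^{NzO}\le\mathbb E_{\mathcal M}\left[\omega_{\mathcal M}\,\mathbb E\,e^{NzO_{\mathcal M}/\omega_{\mathcal M}}\right]\le4\exp\{2N\gamma z^2e^{8z^2}\}.$$
Taking $z=12\varepsilon/\eta\le1$ gives
$$\mathbb P\{O>\eta\varepsilon\}\le4e^{-6N\varepsilon^2}\le4e^{-2n\varepsilon^2}.$$

At the cut points, apply Theorem 4 with deviation $(1-\eta)\varepsilon$. For false acceptances with $K=2$, use instead the two-sample bound $2e^{-2m(1-\eta)^2\varepsilon^2}$ of Hoeffding (1963). The number of cut points and intervals is bounded in terms of $\eta$ alone. A union bound proves (a), once $\eta$ and $\varepsilon_0$ are small enough and $m_0$ is large enough.

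**Part (b).** Fix a small $\eta>0$.

For $K\ge3$, use Example 1 with $q=3/4$ and $p_\pm=q\pm\frac23(1+\eta)\varepsilon$. The two constant ROC curves differ by
$$2(1+\eta)\left(1-\frac1{3D}\right)\varepsilon,$$
which exceeds $2\varepsilon$ for large $D$. An $\varepsilon$-accurate curve has its value at $1/2$ within $\varepsilon$ of the true constant. So no curve is accurate in both models. The relative entropy of the sample under $q$ with respect to the sample under $p_\pm$ is
$$n\,\mathrm{kl}(q,p_\pm)=\frac{32}{27}(1+\eta)^2n\varepsilon^2(1+O(\varepsilon)).$$

For $K=2$, use Example 2 with $q=1/2$ and $p_\pm=q\pm(1+\eta)\varepsilon$. Accuracy under $p_-$, at $\alpha=p_-$, forces $R(p_-+\varepsilon)\le1/4+\varepsilon$. Accuracy under $p_+$, at $\alpha=p_-+2\varepsilon<p_+$, forces $R(p_-+\varepsilon)\ge1-\varepsilon$. These are incompatible for small $\varepsilon$. The relative entropy is now
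$$m\,\mathrm{kl}(q,p_\pm)=(1+\eta)^2n\varepsilon^2(1+O(\varepsilon)).$$

In either case, for any estimator, one of the two failure events has probability at least $1/2$ under the parameter $q$. By (6), its probability in its own model is at least
$$\exp\{-c_K(1+\eta)^2n\varepsilon^2(1+O(\varepsilon))-o(n)\}.$$
Choosing $\eta$ and $\varepsilon$ small, and then $m$ large, proves (b). ∎
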